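\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathcal{R}}
\def\F{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Why is Persuasion Hard? A Proof by Counting Vertices and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A speaker who never lies can still steer a listener by choosing what to leave unsaid. Wojtowicz formalized this choice as \emph{informational persuasion} and stated that the resulting decision problem is NP-Complete. This paper gives a short proof of that theorem for finite probability spaces listed state by state with rational probabilities. The reduction is from independent set. Its states are the vertices of a graph, the edges, and the empty set, all equally likely, and its correctness rests on a single inequality. The proof also shows that the problem stays hard when the prior is uniform, the facts are jointly consistent, and no state violates more than two of them.
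\end{abstract}

\section{Introduction}

Lawyers, advertisers, and now language models spend much of their effort deciding which true things to say. How costly that decision is bears on how much of it can be automated. \citet{wojtowicz2024} proposed to measure the cost with computational complexity theory. His main theorem says that it is NP-Complete to decide whether some selection of the available facts lifts a listener's belief in a claim to a given level.

The theorem has been more troublesome to prove than to state. \citet{grastien2025} found a gap in the original reduction from exact cover and supplied a new one. It uses four kinds of states, three calibrated probability values, and a matching threshold, and it is verified through a sequence of lemmas and corollaries. Wojtowicz's erratum takes another route, turning an exact cover instance with $m$ elements and $n$ sets into a space of $(n+1)^m$ states. That reduction runs in polynomial time only if the space is described implicitly, whereas the accompanying proof of membership in NP intersects sets and looks up probabilities.

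Closest to the present argument is that of \citet[Theorem 1]{bessiere2020}, who show that it is NP-Complete to decide whether a database has a high-confidence association rule for a given target item. If transactions are read as equally likely states and items as facts, their reduction from 3-SAT also proves persuasion hard. It uses five families of transactions, two of them with multiplicities, and its converse direction first forces a choice of exactly one literal per variable and then checks the clauses.

The purpose of this paper is to remove that machinery. The reduction below has polynomially many states and needs no weights, repeated states, auxiliary lemmas, or case analysis. Its ingredients have precedents. Encoding vertices as positive examples and edges as negative examples for a conjunction goes back to \citet{angluin1988}, who were minimizing classification errors. \citet{angiulli2001} use vertex and edge records to study confident rules under a size constraint. Unfavorable states that no report can exclude appear in both \citet{bessiere2020} and \citet{grastien2025}. Deleting an endpoint of each edge to obtain an independent set is a textbook step \citep[Chapter 3]{alon2016}. What is added here is the observation that, with one such unfavorable state and the threshold $k/(k+1)$, the deletion step alone settles the reduction.

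\section{Informational Persuasion}

\begin{center}
\parbox{.5\textwidth}{``A truth that's told with bad intent\\ Beats all the lies you can invent.''\\[.4em]
\hspace*{2em}---William Blake, \emph{Auguries of Innocence}}
\end{center}

A sender holds a list of facts, each represented by the set of states in which it is true. She reports some of them. The receiver conditions on what he hears and draws no inference from what is omitted. The following is the decision problem of \citet{wojtowicz2024}, with the input format spelled out.

\begin{definition}[\textbf{Informational Persuasion}]
An instance consists of a finite set of states $\Omega$, a prior $\pi$ on $\Omega$, a focal event $E \subseteq \Omega$, a family $\F$ of subsets of $\Omega$ called facts, and a threshold $p \in (0,1]$. Sets are given as lists, and $p$ and the probabilities $\pi(\omega)$ are rationals written in binary. For a report $\R \subseteq \F$, let $S_\R$ be the set of states that lie in every member of $\R$. The question is whether some report satisfies $\pi(S_\R) > 0$ and
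\[
\pi(E \mid \R) := \frac{\pi(E \cap S_\R)}{\pi(S_\R)} \geq p .
\]
\end{definition}

Wojtowicz does not fix an encoding. The explicit one above is the one under which his verification procedure runs in polynomial time, and it is the setting of \citet{grastien2025}.\footnote{The hardness proof carries over to any more compact encoding into which explicit lists can be translated in polynomial time. The membership proof carries over to any encoding that lists the facts and allows $\pi(S_\R)$ and $\pi(E \cap S_\R)$ to be computed in polynomial time.}

The idea of the proof is to let a graph serve as the state space. Vertices are the states in which the claim is true, and edges are states in which it is false. Each fact rules out one vertex together with the edges that touch it. The sender therefore wants to keep many vertices in play while keeping no edges, which is the task of finding a large independent set.

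\section{Formal Result}

We use one outside result, the NP-Completeness of the \emph{independent set} problem \citep{karp1972,garey1979}: given a finite simple graph and an integer $k \geq 1$, decide whether the graph has at least $k$ pairwise non-adjacent vertices.

\begin{theorem}\label{thm:main}
Informational persuasion is NP-Complete. It is NP-Hard even when the prior is uniform, some state satisfies all the facts, and no state violates more than two facts.
\end{theorem}

\begin{proof}
We treat membership first and hardness second.

\vspace{.5em}\noindent\textbf{NP:} The certificate is the report $\R$. From it, list $S_\R$ and check that $\pi(S_\R) > 0$ and $\pi(E \cap S_\R) \geq p\,\pi(S_\R)$. This takes polynomial time, since each probability is a sum of at most $|\Omega|$ rationals from the input.

\vspace{.5em}\noindent\textbf{NP-Hard:} Take an independent set instance with vertex set $V$, edge set $A$, and target $k \geq 1$, regarding each edge as a two-element subset of $V$. Define
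\[
E = \big\{\{v\} : v \in V\big\}, \qquad
\Omega = \{\varnothing\} \cup E \cup A, \qquad
F_v = \{\omega \in \Omega : v \notin \omega\} \quad (v \in V).
\]
Let $\F = \{F_v : v \in V\}$, let $\pi$ be uniform, and let $p = k/(k+1)$. This instance can be written down in polynomial time. The state $\varnothing$ satisfies every fact, and each state $\omega$ violates $|\omega| \leq 2$ facts.

The reports are the families $\R = \{F_v : v \notin U\}$ with $U \subseteq V$. A state lies in $S_\R$ exactly when it is a subset of $U$. So $S_\R$ consists of $\varnothing$, the $|U|$ singletons in $U$, and the edges inside $U$, whose number we call $e(U)$. Therefore
\begin{equation}\label{eq:key}
\pi(E \mid \R) = \frac{|U|}{|U| + 1 + e(U)} \geq \frac{k}{k+1}
\quad\Longleftrightarrow\quad
|U| \geq k\big(1 + e(U)\big).
\end{equation}
An independent set $U$ of size at least $k$ has $e(U) = 0$, so it satisfies \eqref{eq:key}. Conversely, if $U$ satisfies \eqref{eq:key}, delete one endpoint of each edge inside $U$. What remains is independent and has size at least $|U| - e(U) \geq k + (k-1)\,e(U) \geq k$. Thus a persuasive report exists if and only if the graph has an independent set of size at least $k$.
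\end{proof}

\section{Discussion}

The proof gives a concrete picture of what the sender is doing. Suppose the true state is $\varnothing$. Then every fact is true and the focal claim is false, so full disclosure would drive the receiver's belief to zero. The sender gains only through omission. Each omitted fact leaves one more favorable state open, but two omissions at adjacent vertices also leave an unfavorable one open. These pairwise interactions are enough to make her problem hard.

They also determine how far she can get. Let $\alpha \geq 1$ be the size of a largest independent set in a nonempty graph. The deletion step gives $|U| \leq \alpha + e(U) \leq \alpha(1 + e(U))$ for every $U$, with equality throughout when $U$ is a largest independent set. The best odds the sender can induce in favor of the claim are therefore exactly $\alpha$ to $1$.

The threshold $k/(k+1)$ was chosen only to keep the prior uniform. To work with any fixed rational $p \in (0,1)$ instead, give weight $1$ to each state in $E$ and weight $w = k(1-p)/p$ to each other state, and normalize. A report then succeeds if and only if $(1-p)|U| \geq pw(1+e(U))$, which is again $|U| \geq k(1+e(U))$. So, with general priors, the problem is NP-Complete at every such threshold.

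The remaining threshold, $p = 1$, is easy for explicitly listed spaces, as \citet{grastien2025} observed. If $\R$ induces certainty, choose $\omega \in S_\R$ with $\pi(\omega) > 0$ and report every fact that contains $\omega$. The new report leaves a subset of $S_\R$ that still has positive probability, so it also induces certainty. It suffices, then, to test one report per state. In this model, deciding whether a listener can be made certain takes polynomial time, while deciding whether he can be brought to even odds is NP-Complete.

\end{document}
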